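\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\st}{\mathrm{s.t.}}
\newcommand{\rank}{\mathrm{rank}}
\setlist[enumerate]{label=(\roman*),leftmargin=*}

\title{Low-dimensional reformulations for weighted spectral approximation without simultaneous diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the singular-value reformulation of weighted spectral approximation survives when the data cannot be diagonalized simultaneously. With one weight matrix, it survives up to universal constants. For arbitrary $A$ and $B$, the singular values attainable jointly by $X$ and $A-BX$ are described by the eigenvalues of $AA^T-tBB^T$, up to a factor $\sqrt2$ and a doubling of multiplicities, and the doubling in this description cannot be reduced. This yields a vector reformulation for all losses and regularizers that are non-decreasing in the singular values, convex or not. With two weight matrices, we obtain the sharp factor $2$ under simultaneous diagonalization. Without it, we obtain a distortion logarithmic in the condition number, and a counterexample shows that this is nearly optimal.
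\end{abstract}

\section{Introduction}

Weighted spectral approximation problems ask for a matrix $X$ such that both $X$ and the residual $A-BXC$ have small singular values. Examples include penalized multivariate regression \cite{yuan} and low-rank representation \cite{liu}. The objective depends only on two vectors of singular values, so one hopes to replace the matrix unknown by a vector.

The model for such a reduction is the Eckart--Young--Mirsky theorem \cite{eckart,mirsky}. Extending work of Yu and Schuurmans \cite{yu}, Deng, Li and Zhang \cite{deng} recently obtained an exact vector reformulation of the weighted problem under three hypotheses. The loss is a non-decreasing function of a unitarily invariant norm, the regularizer and the constraint are monotone under weak majorization, and the data are compatible and admit a simultaneous diagonalization (SD). They also showed that their diagonal reduction can fail without SD. These hypotheses are restrictive. The second excludes the rank and the Schatten-$p$ quasi-norms with $p<1$, and the third forces $AA^T$ to commute with $BB^T$.

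This paper asks how large the failure is. We give up exactness and look for a vector problem whose error is bounded independently of the data and the dimensions.

We begin with one weight matrix:
\begin{equation}\label{prob:one}
\min_{X\in\R^{m\times n}} F_1(A-BX)+\mu F_2(X)\quad\st\quad G(X)\le c,
\end{equation}
where $A\in\R^{r\times n}$ and $B\in\R^{r\times m}$ are arbitrary, $\mu>0$, and $F_1,F_2,G$ are spectral functions.

For general data, explicit solutions are known for particular objectives. Rank-constrained problems were solved in the Frobenius norm in \cite{sondermann,friedland} and in the spectral norm in \cite{sou}; see also \cite{kacham}. The minimizer depends on the norm, so no exact Mirsky-type theorem holds \cite{yu,wang}, and \cite{wang} treats other Schatten norms by iteration. In interpolation theory, the optimal value for two norms is a $K$-functional. Its reduction to singular values is classical when there is no weight \cite{arazy}, and related noncommutative couples are studied in \cite{pisier}. We know of no earlier reduction covering general data together with general losses and regularizers.

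We assume only that $F_1,F_2,G$ are non-decreasing in each singular value. We show that the vector
\begin{equation}\label{eq:omega}
\omega_j(x)=\sqrt{\max\{\lambda_j(AA^T-x_j^2BB^T),\,0\}},\qquad j=1,\dots,n,
\end{equation}
can serve as the residual. For every $x_1\ge\dots\ge x_n\ge0$, some $X$ has singular values at most $x$ and a residual with singular values at most the sorted $\omega(x)$. Conversely, no $X$ does better by more than a factor $\sqrt2$ and a doubling of multiplicities (Theorem~\ref{thm:main}). The resulting vector problem \eqref{prob:vector} is accurate within a factor $2\sqrt2$ for any two unitarily invariant norms. For a Schatten-$p$ loss and a Schatten-$q$ penalty, with any $p,q>0$, a constant-factor solution is obtained from $n$ scalar equations.

We then turn to two weight matrices:
\begin{equation}\label{prob:two}
\min_{X\in\R^{m\times n}} F_1(A-BXC)+\mu F_2(X)\quad\st\quad G(X)\le c.
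\end{equation}
Under SD, the norm and majorization hypotheses of \cite{deng} can both be dropped at the cost of a factor $2$ in the singular values, with no increase in rank (Theorem~\ref{thm:sd}). Without SD, we lose a factor logarithmic in the condition number of $C$, and we show that a loss of nearly this order is unavoidable.

\section{Preliminaries and Definitions}

For a symmetric matrix $H$, $\lambda(H)$ lists the eigenvalues in non-increasing order, and $\preceq$ is the semidefinite order. For a matrix $X$ with $n$ columns, $\sigma(X)\in\R^n$ lists the singular values in non-increasing order, padded with zeros, and $\sigma_j(X)=0$ for $j>n$. Inequalities between vectors are componentwise, $y^\downarrow$ is the non-increasing rearrangement of $y$, and
\[
\M_n=\{x\in\R^n\mid x_1\ge\dots\ge x_n\ge0\}.
\]
We write $X^\dagger$ for the pseudoinverse, $\|X\|_2$ for the spectral norm, and $\|X\|_{S_p}$ for the Schatten-$p$ (quasi-)norm. Appending zero rows to $A$ and $B$ changes neither our problems nor $\omega$, so we assume $r\ge2n$ whenever an eigenvalue index requires it.

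\begin{definition}[Monotone Spectral Function]
A function $F$ is a monotone spectral function if $F(X)=f(\sigma(X))$, where $f:\R^n_+\to(-\infty,\infty]$ is invariant under permutations and non-decreasing in each coordinate.
\end{definition}

For matrices with $m<n$ rows, a function of $m$ singular values is extended to $\R^n_+$ by applying it to the $m$ largest entries. Since $x\le y$ implies that $x$ is weakly majorized by $y$, every loss, regularizer and constraint allowed in the weighted model of \cite{deng} is monotone.

\begin{definition}[Dilation]
For $d\ge1$ and $x\in\M_n$, define $D_dx\in\M_n$ by $(D_dx)_j=x_{\lceil j/d\rceil}$.
\end{definition}

Thus $D_2x=(x_1,x_1,x_2,x_2,\dots)$. For non-decreasing $\psi\ge0$ and $k\le n$, we have
\[
\sum_{j\le k}\psi((D_dx)_j)\le\int_0^k\psi(x_{\lceil t/d\rceil})\,dt\le d\sum_{j\le k}\psi(x_j).
\]
Together with the Ky Fan dominance theorem \cite{bhatia}, this gives Table~\ref{tab}.

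\begin{table}[h]
\centering
\caption{Constants $\Delta_d$ such that $f(\sqrt d\,D_dx)\le\Delta_df(x)$ on $\M_n$.}\label{tab}
\begin{tabular}{lc}
\toprule
$F(X)=f(\sigma(X))$ & $\Delta_d$\\
\midrule
any unitarily invariant norm & $d^{3/2}$\\
$\|X\|_{S_p}$, $0<p\le\infty$ & $d^{1/2+1/p}$\\
$\sum_j\psi(\sigma_j(X))$, $\psi$ concave and non-decreasing, $\psi(0)=0$ & $d^{3/2}$\\
$\rank(X)$ & $d$\\
\bottomrule
\end{tabular}
\end{table}

We use the following classical facts. Parts (i) and (ii) can be found in \cite[Chapter~III]{bhatia}, and (iii) is the factorization lemma of Douglas \cite{douglas}.

\begin{theorem}\label{thm:classical}
Let $H,H'$ be symmetric, and let all dimensions be compatible.
\begin{enumerate}
\item (Weyl) If $H\preceq H'$, then $\lambda(H)\le\lambda(H')$. Moreover,
\[
\lambda_{j+k-1}(H+H')\le\lambda_j(H)+\lambda_k(H'),\qquad
\sigma_{j+k-1}(M+M')\le\sigma_j(M)+\sigma_k(M').
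\]
\item $\sigma_j(PMQ)\le\|P\|_2\,\sigma_j(M)\,\|Q\|_2$.
\item If $MM^T\preceq TT^T$, then $K=T^\dagger M$ satisfies $M=TK$ and $\|K\|_2\le1$.
\end{enumerate}
\end{theorem}

\section{Main Results}

\subsection{Approximation with One Weight Matrix}

No condition is placed on $A$ or $B$ in this subsection. The only hypothesis concerns the objective and the constraint.

\begin{assumption}\label{ass:mon}
$F_1,F_2,G$ are monotone spectral functions, associated with $f_1,f_2,g$, respectively.
\end{assumption}

The key step is the following lemma. It starts from one eigenvalue of each of $r$ different members of a pencil, and produces a single matrix whose eigenvalues are bounded by all of them at once. The step $Q\mapsto Q-gg^T$ in the proof is Wedderburn's rank-one reduction \cite{chu}. The order in which the reductions are made is what allows the bounds $\nu_j$ to be unsorted.

\begin{lemma}\label{lem:key}
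Let $H,Q$ be symmetric $r\times r$ matrices with $Q\succeq0$. Let $\xi_1\ge\dots\ge\xi_r$, and let $\nu_j\ge\lambda_j(H-\xi_jQ)$ for all $j$. Then there exist $g_1,\dots,g_r\in\R^r$ such that
\[
\sum_{j=1}^r g_jg_j^T=Q\qquad\text{and}\qquad
\lambda\Big(H-\sum_{j=1}^r\xi_jg_jg_j^T\Big)\le\nu^\downarrow.
\]
\end{lemma}

\begin{proof}
We use induction on $r$. For $r=1$, take $g_1=\sqrt Q$. Let $r>1$. Decreasing $\nu$ only strengthens the conclusion, so assume $\nu_j=\lambda_j(H-\xi_jQ)$ for all $j$.

Let $i$ be the largest index at which $\nu$ attains its maximum, and let $u$ be a unit vector with $(H-\xi_iQ)u=\nu_iu$. Put $g=Qu/\sqrt{u^TQu}$ if $Qu\ne0$, and $g=0$ otherwise. In both cases $gg^Tu=Qu$, and $Q-gg^T\succeq0$ by the Cauchy--Schwarz inequality. Hence, with respect to $\R^r=\R u\oplus u^\perp$,
\[
Q-gg^T=0\oplus\widehat Q,\qquad H-\xi_igg^T=\nu_i\oplus\widehat H,
\]
where $\widehat Q\succeq0$. For every $j$, it follows that
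\begin{equation}\label{eq:deflate}
\nu_i\oplus(\widehat H-\xi_j\widehat Q)=H-\xi_jQ+(\xi_j-\xi_i)gg^T.
\end{equation}

First let $j>i$. Since $\xi_j\le\xi_i$, the right side of \eqref{eq:deflate} is $\preceq H-\xi_jQ$, so it has at most $j-1$ eigenvalues larger than $\nu_j$. One of them is $\nu_i$, by the choice of $i$. Therefore
\begin{equation}\label{eq:after}
\lambda_{j-1}(\widehat H-\xi_j\widehat Q)\le\nu_j,\qquad j>i.
\end{equation}

Next we claim that
\begin{equation}\label{eq:before}
\lambda_j(\widehat H-\xi_j\widehat Q)\le\nu_j,\qquad j<i.
\end{equation}
Let $M$ be the matrix in \eqref{eq:deflate} minus $\nu_jI$. If \eqref{eq:before} fails, then $M$ is positive definite on a $j$-dimensional subspace $V\subset u^\perp$. For nonzero $v\in V$ and any $\alpha\in\R$,
\[
(v+\alpha u)^TM(v+\alpha u)=v^TMv+\alpha^2(\nu_i-\nu_j)>0.
\]
Either $g=0$ or $g^Tu>0$, so we can choose $\alpha$ as a linear function of $v$ with $g^T(v+\alpha u)=0$. The vectors $v+\alpha u$ then form a $j$-dimensional subspace. On this subspace, the quadratic form of $M$ is positive definite and agrees with that of $H-\xi_jQ-\nu_jI$. This gives $\lambda_j(H-\xi_jQ)>\nu_j$, a contradiction.

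By \eqref{eq:after} and \eqref{eq:before}, the induction hypothesis applies on $u^\perp$ to $\widehat H$, $\widehat Q$ and the pairs $(\xi_j,\nu_j)_{j\ne i}$. It yields vectors $g_j\in u^\perp$ for $j\ne i$. With $g_i=g$, we obtain $\sum_jg_jg_j^T=Q$ and
\[
H-\sum_j\xi_jg_jg_j^T=\nu_i\oplus\Big(\widehat H-\sum_{j\ne i}\xi_jg_jg_j^T\Big),
\]
whose eigenvalues are bounded by $\nu^\downarrow$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A\in\R^{r\times n}$ and $B\in\R^{r\times m}$ be arbitrary, and define $\omega$ by \eqref{eq:omega}.
\begin{enumerate}
\item For every $x\in\M_n$, there exists $X\in\R^{m\times n}$ such that
\[
\sigma(X)\le x\qquad\text{and}\qquad\sigma(A-BX)\le\omega(x)^\downarrow.
\]
\item Conversely, let $d,d'>1$ with $1/d+1/d'=1$. If $x,e\in\M_n$ and some $X$ satisfies $\sigma(X)\le x$ and $\sigma(A-BX)\le e$, then
\begin{equation}\label{eq:weyl}
\lambda_{j+k-1}(AA^T-d'x_k^2BB^T)\le d\,e_j^2,\qquad 1\le j,k\le n.
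\end{equation}
In turn, \eqref{eq:weyl} implies
\begin{equation}\label{eq:dilated}
\omega\big(\sqrt{d'}\,D_{d'}x\big)\le\sqrt d\,D_de.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Extend $x$ and $\omega(x)$ by zeros to length $r$. Since $\lambda_j(AA^T)=0$ for $j>n$, Lemma~\ref{lem:key} applies with
\[
H=AA^T,\qquad Q=BB^T,\qquad\xi_j=x_j^2,\qquad\nu_j=\omega_j(x)^2.
\]
Let $L=[\,g_1\ \cdots\ g_r\,]$, and let $S$ be the positive semidefinite square root of the positive part of $AA^T-L\,\Diag(x)^2L^T$. Then
\[
LL^T=BB^T,\qquad\sigma(S)\le\omega(x)^\downarrow,\qquad AA^T\preceq TT^T,\quad\text{where }T=[\,S\ \ L\,\Diag(x)\,].
\]
By Theorem~\ref{thm:classical}(iii), we can write
\[
L=BO,\qquad A=SK_1+L\,\Diag(x)K_2,
\]
where $O,K_1,K_2$ have spectral norm at most $1$. Set $X=O\,\Diag(x)K_2$. Then $A-BX=SK_1$, and both bounds follow from Theorem~\ref{thm:classical}(ii).

(ii) Let $E=A-BX$. Since $(d-1)(d'-1)=1$, we have
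\[
AA^T\preceq d\,EE^T+d'BXX^TB^T.
\]
Moreover, $XX^T\preceq x_k^2I+R$ for some $R\succeq0$ of rank at most $k-1$. Thus
\[
AA^T-d'x_k^2BB^T\preceq d\,EE^T+d'BRB^T,
\]
and Weyl's inequality gives \eqref{eq:weyl}. For the $l$-th entry of \eqref{eq:dilated}, take $j=\lceil l/d\rceil$ and $k=\lceil l/d'\rceil$. Then $j+k<l+2$, so $\lambda_l\le\lambda_{j+k-1}$.
\end{proof}

The construction in (i) takes at most $r$ deflation steps and does not involve the loss. Applying it to $\sqrt2D_2x$ gives an approximate Mirsky theorem, valid for all data.

\begin{corollary}\label{cor:mirsky}
For every $x\in\M_n$, there is a single matrix $X^*$ with $\sigma(X^*)\le\sqrt2D_2x$ such that
\[
\sigma(A-BX^*)\le\sqrt2D_2\,\sigma(A-BX)\qquad\text{for all $X$ with }\sigma(X)\le x.
\]
\end{corollary}

We can now state the low-dimensional reformulation.

\begin{theorem}\label{thm:vector}
Suppose Assumption~\ref{ass:mon} holds. Let $v$ be the infimum in \eqref{prob:one}, and let $v_{\rm vec}$ be the infimum in
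\begin{equation}\label{prob:vector}
\begin{aligned}
\min_{x\in\R^n}\quad&f_1(\omega(x))+\mu f_2(x)\\
\st\ \quad&g(x)\le c,\qquad x_1\ge\dots\ge x_n\ge0.
\end{aligned}
\end{equation}
\begin{enumerate}
\item Every feasible point of \eqref{prob:vector} yields a feasible point of \eqref{prob:one} with no larger objective value. In particular, $v\le v_{\rm vec}$.
\item If $d,d'>1$, $1/d+1/d'=1$, and $g(\sqrt{d'}D_{d'}\sigma(X))\le c$, then
\[
v_{\rm vec}\le f_1\big(\sqrt d\,D_d\sigma(A-BX)\big)+\mu f_2\big(\sqrt{d'}D_{d'}\sigma(X)\big).
\]
\item If the constraint is $\rank(X)\le k$, then every feasible $X$ satisfies
\[
v_{\rm vec}\le f_1\big(\sqrt2D_3\sigma(A-BX)\big)+\mu f_2\big(\sqrt2D_2\sigma(X)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from the corresponding parts of Theorem~\ref{thm:main} and monotonicity.

For (iii), let $e=\sigma(A-BX)$. Let $x$ be obtained from $\sqrt2D_2\sigma(X)$ by setting all entries after the $k$-th to zero, so that $x$ is feasible. Since $\omega_l(x)$ depends only on $x_l$, \eqref{eq:dilated} gives $\omega_l(x)\le\sqrt2\,e_{\lceil l/2\rceil}$ for $l\le k$. For $l>k$, we have $\omega_l(x)=\sigma_l(A)\le e_{l-k}$, because $\rank(BX)\le k$. Each entry of $e$ appears at most three times in these bounds. Hence at most $3(j-1)$ entries of $\omega(x)$ exceed $\sqrt2e_j$, which means that $\omega(x)^\downarrow\le\sqrt2D_3e$.
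\end{proof}

Suppose that $F_1$ and $F_2$ are each a unitarily invariant norm or a concave penalty as in Table~\ref{tab}. Then
\[
v\le v_{\rm vec}\le2\sqrt2\,v
\]
in the absence of a constraint, and $v\le v_{\rm vec}\le3\sqrt2\,v$ under a rank constraint, which is met exactly. For a norm constraint, (ii) compares $v_{\rm vec}$ with the matrix problem in which $c$ is divided by $d'^{3/2}$. This factor can be taken arbitrarily close to $1$ at the price of a larger $d$.

In two classical cases nothing is lost. Take $F_2=0$ and the constraint $\rank(X)\le k$, and let $x=(t,\dots,t,0,\dots,0)$ have $k$ nonzero entries. Then $\omega_j(x)=\sigma_j(A)$ for $j>k$. For $j\le k$, applying \eqref{eq:weyl} to $X=B^\dagger A$ and letting $d\downarrow1$ shows that
\[
\lim_{t\to\infty}\omega_j(x)\le\sigma_j((I-BB^\dagger)A).
\]
For $B=I$, this recovers the Eckart--Young--Mirsky value. For the spectral norm loss and any $B$, it gives $\max\{\|(I-BB^\dagger)A\|_2,\sigma_{k+1}(A)\}$, which is the optimal value found in \cite{sou}; see \cite[Corollary~5]{kacham}.

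To illustrate the reformulation on a new case, let $p,q>0$ and consider
\[
J(X)=\|A-BX\|_{S_p}^p+\mu\|X\|_{S_q}^q.
\]
For $j=1,\dots,n$, let $\gamma_j\ge0$ solve the scalar equation
\begin{equation}\label{eq:gamma}
\lambda_j\big(AA^T-(\gamma/\mu)^{2/q}BB^T\big)=\gamma^{2/p}.
\end{equation}
The left side is continuous, non-increasing in $\gamma$, and nonnegative at $\gamma=0$. So the root is unique and can be found by bisection, and $\gamma_1\ge\dots\ge\gamma_n$.

\begin{proposition}\label{prop:schatten}
For all $A$, $B$ and $p,q,\mu>0$,
\[
2^{-\max\{p,q\}/2}\sum_{j=1}^n\gamma_j\ \le\ \min_XJ(X)\ \le\ 2\sum_{j=1}^n\gamma_j.
\]
The matrix given by Theorem~\ref{thm:main}(i) for $x_j=(\gamma_j/\mu)^{1/q}$ satisfies the upper bound.
\end{proposition}

\begin{proof}
For this $x$, we have $\omega_j(x)^p=\mu x_j^q=\gamma_j$, which proves the upper bound.

For the lower bound, fix $X$ and merge the two non-increasing lists
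\[
\big(\sqrt2\,\sigma_j(A-BX)\big)^p\quad(j\le n),\qquad\mu\big(\sqrt2\,\sigma_k(X)\big)^q\quad(k\le n)
\]
into $\eta_1\ge\dots\ge\eta_{2n}$. Let $l\le n$. The first $l-1$ merged terms consist of $j-1$ terms of the first list and $k-1$ terms of the second, where $j+k-1=l$. Hence
\[
2\sigma_j(A-BX)^2\le\eta_l^{2/p},\qquad2\sigma_k(X)^2\le(\eta_l/\mu)^{2/q}.
\]
By \eqref{eq:weyl} with $d=d'=2$, we get $\lambda_l(AA^T-(\eta_l/\mu)^{2/q}BB^T)\le\eta_l^{2/p}$, that is, $\gamma_l\le\eta_l$. Finally, $\sum_l\eta_l\le2^{\max\{p,q\}/2}J(X)$.
\end{proof}

Theorem~\ref{thm:main} says that the necessary conditions \eqref{eq:weyl} become sufficient after dilations with $1/d+1/d'=1$. This whole trade-off curve is optimal, even if an arbitrary constant factor is allowed.

\begin{proposition}\label{prop:sharp}
Let $K\ge1$, and let $d,d'\ge1$ with $1/d+1/d'>1$. Then there exist $n$, matrices $A,B$, and $x\in\M_n$ such that
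\[
\lambda_{j+k-1}(AA^T-x_k^2BB^T)\le x_j^2,\qquad1\le j,k\le n,
\]
but no $X$ satisfies both $\sigma(A-BX)\le KD_dx$ and $\sigma(X)\le KD_{d'}x$.
\end{proposition}

\begin{proof}
Let $x_j=2^{-j}$ and $\Gamma=\Diag(2^{-2},\dots,2^{-n-1})$. For $l=-n,\dots,n$, let $A$ have the block rows $A_l=\frac12\,2^{l/2}\,\Gamma^{1/2}$, and let $B$ be block diagonal with blocks $2^lI_n$. For $M=x_j^2I+x_k^2BB^T$, we compute
\[
A^TM^{-1}A=\frac14\sum_l\frac{2^l}{x_j^2+4^lx_k^2}\,\Gamma
\preceq\frac{2^{j+k}}4\sum_l2^{-|l+j-k|}\,\Gamma\preceq2^{j+k}\,\Gamma.
\]
Thus $M^{-1/2}AA^TM^{-1/2}$ has at most $j+k-2$ eigenvalues larger than $1$. The stated inequalities follow from Sylvester's law of inertia.

Suppose that $X$ satisfies both bounds, and let $E=A-BX$. By raising eigenvalues, choose $P\succeq E^TE$ and $R\succeq X^TX$ with
\[
\lambda_j(P)=K^24^{-j/d},\qquad\lambda_j(R)=K^24^{-j/d'}.
\]
The block rows satisfy $A_l=E_l+2^lX_l$. Hence $A_l^TA_l\preceq2P+2\cdot4^lR$, that is,
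\[
\Gamma\preceq8(2^{-l}P+2^lR),\qquad|l|\le n.
\]
Choose $Z$ with $Z^TRZ=I$ and $Z^TPZ=\Diag(\pi_1^2,\dots,\pi_n^2)$, where $\pi_i>0$. The spectra of $P$ and $R$ lie in $[K^24^{-n},K^2]$, so $2^{-n}\le\pi_i\le2^n$. Taking $l=\lfloor\log_2\pi_i\rfloor$ gives $(Z^T\Gamma Z)_{ii}\le24\pi_i$. Hadamard's inequality now yields
\[
\det\Gamma\le24^n\sqrt{\det P\,\det R}.
\]
Inserting the eigenvalues and taking $n$-th roots, we find
\[
2^{(1/d+1/d')(n+1)/2-(n+3)/2}\le24K^2.
\]
This is false for large $n$.
\end{proof}

\subsection{Approximation with Two Weight Matrices}

We now consider \eqref{prob:two}, with $A\in\R^{r\times s}$ and $C\in\R^{n\times s}$. We may assume $s=n$. Indeed, if $s<n$, we append zero columns to $A$ and $C$. If $s>n$, we append zero rows to $C$; the new columns of $X$ do not affect the residual, and deleting them does not increase any singular value.

We first keep the structural hypotheses of \cite[Assumption~3.3(iv),(v)]{deng} and drop the others.

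\begin{assumption}\label{ass:sd}
There are thin SVDs $B=U_B\Sigma_BV_B^T$ and $C=U_C\Sigma_CV_C^T$, with the singular values $b_i$ of $B$ and $c_i$ of $C$ in non-increasing order, such that
\begin{enumerate}
\item $(U_B^\perp)^TAV_C=0$ and $U_B^TAV_C^\perp=0$, where $\perp$ denotes an orthonormal complement;
\item $U_B^TAV_C$ is a possibly rectangular diagonal matrix, with diagonal entries $a_1,\dots,a_{r_0}$, where $r_0=\min\{\rank(B),\rank(C)\}$.
\end{enumerate}
\end{assumption}

For $\mathcal I\subset\{1,\dots,r_0\}$, put $X_{\mathcal I}=V_B\Diag(y)U_C^T$, where $y_i=a_i/(b_ic_i)$ for $i\in\mathcal I$ and $y_i=0$ otherwise.

\begin{theorem}\label{thm:sd}
Suppose Assumption~\ref{ass:sd} holds. For every $X$, there exists $\mathcal I$ such that
\[
\sigma(X_{\mathcal I})\le2\sigma(X)\qquad\text{and}\qquad\sigma(A-BX_{\mathcal I}C)\le2\sigma(A-BXC).
\]
The factor $2$ cannot be lowered, even if $B=C=I$ and all diagonal matrices are allowed in place of $X_{\mathcal I}$.
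\end{theorem}

\begin{proof}
Let $E=A-BXC$. Append the nonzero singular values of $(U_B^\perp)^TAV_C^\perp$ to the list of the $a_i$, and set $b_i=c_i=0$ for the appended indices. Compressing $A=E+BXC$ to the corresponding left and right singular vectors gives an identity of square matrices
\begin{equation}\label{eq:compress}
\Diag(a)=E'+\Diag(b)X'\Diag(c),
\end{equation}
where $\sigma_j(E')\le\sigma_j(E)$ and $\sigma_j(X')\le\sigma_j(X)$ for all $j$. Both $b$ and $c$ remain non-increasing.

Form a bipartite graph between the indices $i$ with $a_i\ne0$ and two copies of $\{1,\dots,n\}$. Join $i$ to $j$ in the first copy if $|a_i|\le2\sigma_j(E)$. Join $i$ to $k$ in the second copy if $|a_i|\le2b_ic_i\sigma_k(X)$. We verify Hall's condition \cite{hall}: every set $\mathcal J$ of such indices has at least $|\mathcal J|$ neighbors.

The neighbors of a nonempty $\mathcal J$ form initial segments of the two copies, say of lengths $j-1$ and $k-1$. We can therefore choose $\tau>\sigma_j(E)$ and $\xi>\sigma_k(X)$ with
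\[
|a_i|>2\max\{\tau,\,b_ic_i\xi\},\qquad i\in\mathcal J.
\]
The points $(b_i,c_i)$ lie on a continuous path from the origin to $(\infty,\infty)$ along which both coordinates are non-decreasing. Choose $(\beta,\gamma)$ on this path with $\beta\gamma=\tau/\xi$, and put $\hat b_i=\max\{b_i,\beta\}$ and $\hat c_i=\max\{c_i,\gamma\}$. Each $(b_i,c_i)$ is comparable with $(\beta,\gamma)$, so
\[
\hat b_i\hat c_i=\max\{b_ic_i,\,\tau/\xi\}.
\]
Restrict \eqref{eq:compress} to $\mathcal J\times\mathcal J$, and multiply by $\Diag(\hat b)^{-1}$ on the left and $\Diag(\hat c)^{-1}$ on the right. All $|\mathcal J|$ singular values of the left side then exceed $2\xi$. On the right side, the first term has $\sigma_j\le\sigma_j(E)/(\beta\gamma)<\xi$, and the second has $\sigma_k\le\sigma_k(X)<\xi$. Weyl's inequality gives $|\mathcal J|\le j+k-2$, as required.

By Hall's theorem, some matching covers all $i$ with $a_i\ne0$. Let $\mathcal I$ consist of those matched into the second copy; no appended index is among them. The nonzero singular values of $X_{\mathcal I}$ are the numbers $|a_i|/(b_ic_i)$ for $i\in\mathcal I$, and they are bounded by distinct entries of $2\sigma(X)$. Those of $A-BX_{\mathcal I}C$ are the remaining nonzero $|a_i|$, and they are bounded by distinct entries of $2\sigma(E)$. This proves both inequalities.

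For sharpness, let $0<\varepsilon<1$, and let $u,w\in\R^2$ be the unit vectors $(\sqrt{1-\varepsilon/2},\pm\sqrt{\varepsilon/2})^T$. Then
\[
A=\Diag(2-\varepsilon,\varepsilon)=uu^T+ww^T,
\]
so $X=ww^T$ has $\sigma(X)=\sigma(A-X)=(1,0)$. If $Y$ is diagonal and both $Y$ and $A-Y$ have rank at most one, then one of them equals $\Diag(2-\varepsilon,0)$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

In particular, suppose that $F_1$ and $F_2$ are monotone and positively homogeneous of degree one, as all Schatten quasi-norms are. Then the diagonal vector problem of \cite{deng} is accurate within a factor $2$, with or without a rank constraint.

We next remove Assumption~\ref{ass:sd}. Let $C\ne0$, let $\kappa$ be the ratio of its largest to its smallest nonzero singular value, and put $h=2+\lfloor\log_2\kappa\rfloor$. For $1\le l\le h-1$, let $\beta_l=2^{-l}\|C\|_2$, and let $P_l$ be the orthogonal projector onto the span of the right singular vectors of $C$ with singular values in $(\beta_l,2\beta_l]$. Let $\beta_0=0$, and let $P_0$ project onto $\ker C$. Define $\omega^C(x)$ as the componentwise maximum, over $l$, of the vectors \eqref{eq:omega} formed from the pairs $(AP_l,\beta_lB)$.

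\begin{proposition}\label{prop:two}
Let $A$, $B$ and $C\ne0$ be arbitrary.
\begin{enumerate}
\item For every $x\in\M_n$, there exists $X$ with $\sigma(X)\le\sqrt hD_hx$ and $\sigma(A-BXC)\le\sqrt hD_h\,\omega^C(x)^\downarrow$.
\item If $x\in\M_n$ and $\sigma(X)\le x$, then $\omega^C(2\sqrt2D_2x)\le\sqrt2D_2\sigma(A-BXC)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Apply Theorem~\ref{thm:main}(i) to each pair $(AP_l,\beta_lB)$. This gives $Y_l$ with $\sigma(Y_l)\le x$, whose residual $E_l=AP_l-\beta_lBY_l$ satisfies $\sigma(E_l)\le\omega^C(x)^\downarrow$. Set $X=\sum_l\beta_lY_lP_lC^\dagger$. Then $E=A-BXC=\sum_lE_lP_l$, and
\[
XX^T\preceq\sum_lY_lY_l^T,\qquad EE^T\preceq\sum_lE_lE_l^T.
\]
Each sum has $h$ terms. By Weyl's inequality, its eigenvalue of index $h(j-1)+1$ is at most the sum of the $j$-th eigenvalues of the terms. Both bounds follow.

(ii) Let $E=A-BXC$. We have $AP_l=EP_l+\beta_lBY_l$, where $Y_0=0$ and $Y_l=XCP_l/\beta_l$ for $l\ge1$. Since $\sigma(Y_l)\le2x$ and $\sigma(EP_l)\le\sigma(E)$, the claim follows from \eqref{eq:dilated}.
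\end{proof}

Thus Corollary~\ref{cor:mirsky} holds for two weights with $\sqrt2D_2$ replaced by $KD_d$, where $K=2\sqrt{2h}$ and $d=2h$. The following example shows that $K$ and $d$ cannot both be universal constants, even when $B$ and $C$ are nonsingular.

Fix $K\ge1$, let $\rho=81K^2$, and define $n\times n$ matrices by
\[
A_{ik}=\rho^{k-i},\qquad B_{ii}=2\rho^{-2i-1},\qquad C_{kk}=\rho^{2k},
\]
with $B$ and $C$ diagonal. Both weights have condition number $(9K)^{4(n-1)}$. Take $x=(1,\dots,1)$, and consider two matrices satisfying $\sigma(X)\le x$.

The first is $X=0$, whose residual $A$ has rank one. The second has entries $\frac12\rho^{1-(k-i)}$ for $k>i$ and zeros elsewhere, and its residual is the lower triangular part of $A$. Bounding row and column sums shows that this matrix has norm at most $1$ and that its residual has norm at most $2$. A matrix $X^*$ as in Corollary~\ref{cor:mirsky}, with $KD_d$ in place of $\sqrt2D_2$, must therefore satisfy
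\[
\|X^*\|_2\le K,\qquad\|E\|_2\le2K,\qquad\rank(E)\le d,\qquad\text{where }E=A-BX^*C.
\]
For $k\le i$, we have
\[
E_{ik}=\rho^{k-i}\big(1-2\rho^{k-i-1}X^*_{ik}\big)\in\big[\tfrac12\rho^{k-i},\tfrac32\rho^{k-i}\big],
\]
while $|E_{ik}|\le2K$ for $k>i$. The matrix with entries $\rho^{(i-k)/2}E_{ik}$ is similar to $E$. Its diagonal entries are at least $\frac12$, and the absolute values of its off-diagonal entries have row sums at most
\[
\frac{3/2+2K}{9K-1}<\frac12.
\]
Hence $E$ is nonsingular, and $d\ge n$.

Choosing the largest $n$ with $(9K)^{4(n-1)}\le\kappa$, we conclude that any pair $(K,d)$ valid for all weights of condition number at most $\kappa$ satisfies
\[
d>\frac{\log\kappa}{4\log(9K)}.
\]
So $\max\{K,d\}$ is at least of order $\log\kappa/\log\log\kappa$, whereas Proposition~\ref{prop:two} achieves order $\log\kappa$.

\section{Conclusion}

With one weight matrix, simultaneous diagonalization and majorization monotonicity are needed only for exactness. For all data and all monotone spectral objectives, the eigenvalues of $AA^T-tBB^T$ give a vector reformulation with universal constants. With two weight matrices, simultaneous diagonalization gives the sharp factor $2$, while for general data a solution that is near-optimal for all losses at once must pay for the conditioning of the weights.

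Our two-weight counterexample uses the rank of the residual as one of its losses. We do not know whether the dependence on the condition number disappears when the loss is required to be a unitarily invariant norm. The best constants in Theorem~\ref{thm:vector} for particular pairs of norms also remain to be determined.

\begin{thebibliography}{99}
\bibitem{arazy} J. Arazy. Some remarks on interpolation theorems and the boundness of the triangular projection in unitary matrix spaces. \emph{Integral Equations Operator Theory} 1 (1978), 453--495.
\bibitem{bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{chu} M. T. Chu, R. E. Funderlic and G. H. Golub. A rank-one reduction formula and its applications to matrix factorizations. \emph{SIAM Review} 37 (1995), 512--530.
\bibitem{deng} S. Deng, X. Li and Y. Zhang. Exact low-dimensional reformulations for regularized spectral approximation. arXiv:2608.27052, 2026.
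\bibitem{douglas} R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.} 17 (1966), 413--415.
\bibitem{eckart} C. Eckart and G. Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika} 1 (1936), 211--218.
\bibitem{friedland} S. Friedland and A. Torokhti. Generalized rank-constrained matrix approximations. \emph{SIAM J. Matrix Anal. Appl.} 29 (2007), 656--659.
\bibitem{hall} P. Hall. On representatives of subsets. \emph{J. London Math. Soc.} 10 (1935), 26--30.
\bibitem{kacham} P. Kacham and D. P. Woodruff. Reduced-rank regression with operator norm error. arXiv:2011.04564.
\bibitem{liu} G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu and Y. Ma. Robust recovery of subspace structures by low-rank representation. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 35 (2013), 171--184.
\bibitem{mirsky} L. Mirsky. Symmetric gauge functions and unitarily invariant norms. \emph{Quart. J. Math.} 11 (1960), 50--59.
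\bibitem{pisier} G. Pisier. Real interpolation between row and column spaces. arXiv:1109.1860.
\bibitem{sondermann} D. Sondermann. Best approximate solutions to matrix equations under rank restrictions. \emph{Statistische Hefte} 27 (1986), 57--66.
\bibitem{sou} K. C. Sou and A. Rantzer. On generalized matrix approximation problem in the spectral norm. \emph{Linear Algebra Appl.} 436 (2012), 2331--2341.
\bibitem{wang} R. T. Wang, C.-K. Li and L.-H. Lim. Generalized matrix nearness problems II. arXiv:2605.30181, 2026.
\bibitem{yu} Y.-L. Yu and D. Schuurmans. Rank/norm regularization with closed-form solutions: application to subspace clustering. arXiv:1202.3772.
\bibitem{yuan} M. Yuan, A. Ekici, Z. Lu and R. Monteiro. Dimension reduction and coefficient estimation in multivariate linear regression. \emph{J. R. Stat. Soc. Ser. B} 69 (2007), 329--346.
\end{thebibliography}

\end{document}
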